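# Singularly Perturbed Stochastic Hybrid Systems: An Integral Test for Stability and Recurrence via the Stability Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which interconnections allow a singularly perturbed stochastic hybrid system to inherit the stability of its reduced system. The fast dynamics are described by a dissipation rate $\varphi$ and a positive feedback rate $\chi$. The reduced system is described by its stability index $\kappa$, the supremum of the orders of its exponentially stable moments. Suppose that the reduced system is an irreducible linear inclusion with bounded, timer-triggered random jumps and $1<\kappa<\infty$. We prove that all systems with rates $(\varphi,\chi)$ are uniformly globally asymptotically stable in probability under sufficient time-scale separation if and only if

$$\sup_{r>0}\left(\int_0^r\Big(\frac{s}{\varphi(s)}\Big)^{\frac1{\kappa-1}}ds\right)^{\kappa-1}\int_r^\infty\frac{\chi(s)}{s^{\kappa+1}}\,ds<\infty .$$

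When the test holds, we construct a composite Foster function. When it fails, a single fast subsystem with a globally asymptotically stable boundary layer destroys the recurrence of every bounded set, at every time-scale separation. A local version of the test is exact for nonlinear reduced systems that have such a linearization and a remainder of order greater than one. Sufficiency extends to nonlinear inclusions with compact target sets, under Lyapunov moment conditions and an average dwell time.

**Keywords:** Stochastic hybrid systems, singular perturbations, stability index, Foster functions.

## 1. Introduction

Deterministic singular perturbation theory rests on a transfer principle. If the boundary layer and the reduced system are asymptotically stable, then sufficient time-scale separation makes the full system stable in a semi-global practical sense (Teel et al., 2003; Sanfelice and Teel, 2011; Wang et al., 2012). Interconnection conditions, such as the quadratic ones of Saberi and Khalil (1984), serve to strengthen this conclusion. In a cascade, local asymptotic stability needs no such condition (Vidyasagar, 1980).

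For stochastic hybrid dynamical systems (SHDS), Poveda (2023) introduced composite Foster functions that certify stability in probability and recurrence under quadratic-type interconnection conditions. Poveda and Abdelgalil (2025) supplied full proofs, sharper recurrence results and applications. These conditions are sufficient, and they concern a pair of functions that the user must find. They leave open which interconnections a given reduced system can tolerate. This question matters more than in the deterministic case, because the transfer principle fails: rare runs of jumps amplify small errors, and a slowly fading boundary layer supplies errors for long enough that such runs occur (Example 1).

We answer the question by an explicit integral test. Our contributions are the following.

1. The test yields a composite Foster function and global stability in probability. This holds for nonlinear set-valued reduced systems that satisfy two Lyapunov moment conditions, provided jumps obey an average dwell time (Theorem 1).
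2. For Lipschitz homogeneous reduced systems with timer-triggered jumps and a finite positive stability index, the test is necessary, even for recurrence. It is necessary and sufficient if the system is linear and irreducible, or if the two rates coincide (Theorem 2). In particular, these systems tolerate quadratic rates exactly when they are mean-square exponentially stable.
3. A local test is necessary and sufficient for nonlinear reduced systems that differ from such an irreducible linear system by a remainder of order greater than one (Theorem 3). It is restrictive even for cascades.

Necessity always refers to the class of all fast subsystems with the given rates, as in the deterministic small-gain theory of Ito and Jiang (2009).

Several ideas come from earlier work. The stability index is the critical moment exponent studied by Kesten (1973) and Baxendale and Stroock (1988). For scalar linear recursions with nonrandom forcing, Berkolaiko and Rodkina (2006) tied the admissible decay of the forcing to this exponent and gave divergent examples. Ito and Nishimura (2015) gave sufficient growth conditions for stochastic cascades. Our construction changes supply rates, as Sontag and Teel (1995) do for deterministic systems, but their convex rescaling does not preserve inequalities in expectation. The test has the form of the condition of Muckenhoupt (1972) for weighted Hardy inequalities, and its first integral appears in the Orlicz–Sobolev embeddings of Cianchi (1996). To our knowledge, its role in stochastic stability is new.

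## 2. Preliminaries

### 2.1 Notation

The closed unit ball is $\mathbb B$, the distance to a set $\mathcal A$ is $|\cdot|_{\mathcal A}$, and $\mathbb I$ is the indicator function. Partial Clarke gradients are denoted by $\partial_x$ and $\partial_z$. For a locally Lipschitz regular function $W$, one has $\partial W\subset\partial_xW\times\partial_zW$ (Clarke, 1983, Prop. 2.3.15). For sets $U,U'$, the inequality $\langle U,U'\rangle\le c$ is required for all pairs of elements. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on fixed data, and $a\asymp b$ if also $b\lesssim a$.

### 2.2 Basic Notions on Stochastic Hybrid Dynamical Systems

Following Teel (2013), an SHDS has the form

$$y\in C,\quad \dot y\in F(y);\qquad y\in D,\quad y^+\in G(y,v^+),\quad v\sim\mu. \tag{1}$$

The inputs $v_1,v_2,\dots$ are i.i.d., take values in $\mathcal V$, and generate the filtration $(\mathcal F_j)$. A random solution satisfies (1) pathwise and is causal: its graph up to jump count $j$ is $\mathcal F_j$-measurable. Pathwise statements are understood almost surely.

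All systems satisfy the Basic Conditions. That is, $C$ and $D$ are closed, $F$ is outer semicontinuous and locally bounded with nonempty convex values on $C$, $G$ is locally bounded, and $v\mapsto\operatorname{graph}G(\cdot,v)$ is measurable with closed values.

**Definition 1.** A compact set $\tilde{\mathcal A}$ is *uniformly globally asymptotically stable in probability* (UGASp) if the following hold uniformly over random solutions.

- (C1) For each $R>0$, $\mathbb P(\sup|y|_{\tilde{\mathcal A}}\ge R)\to0$ as $|y(0,0)|_{\tilde{\mathcal A}}\to0$.
- (C2) $\mathbb P(\sup|y|_{\tilde{\mathcal A}}\ge R)\to0$ as $R\to\infty$, uniformly over bounded sets of initial conditions.
- (C3) For each $R>0$, $\mathbb P(\sup_{t+j\ge T}|y(t,j)|_{\tilde{\mathcal A}}\ge R)\to0$ as $T\to\infty$, uniformly over bounded sets of initial conditions.

It is *asymptotically stable in probability* (ASp) if (C1) holds and the probability that a solution is complete but does not converge to $\tilde{\mathcal A}$ tends to zero with $|y(0,0)|_{\tilde{\mathcal A}}$.

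A bounded open set is *uniformly globally recurrent* (UGR) if there are no finite escape times and the probability of stopping or hitting the set by hybrid time $T$ tends to one as $T\to\infty$, uniformly over solutions from bounded sets.

Every bounded open neighborhood of a UGASp set is UGR.

## 3. A Class of Singularly Perturbed SHDS

We consider systems with state $y=(x,z)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ and dynamics

$$\begin{aligned}&y\in C=C_x\times C_z,&&\dot x\in F_x(y),\quad \varepsilon\dot z\in F_z(y),\\&y\in D=D_x\times D_z,&&y^+\in G(y,v^+).\end{aligned}\tag{2}$$

Let $\mathcal M$ be an outer semicontinuous, locally bounded quasi-steady-state map with $\emptyset\ne\mathcal M(x)\subset C_z$ for $x\in C_x$. As in Poveda (2023), the reduced system is

$$\begin{aligned}&x\in C_x,&&\dot x\in\tilde F(x):=\overline{\operatorname{co}}\,F_x(x,\mathcal M(x)),\\&x\in D_x,&&x^+\in\tilde G(x,v^+):=\{x':(x',z')\in G(x,z,v^+),\ z\in D_z\}.\end{aligned}\tag{3}$$

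We call (2) a *realization* of (3). Given a compact set $\mathcal A$, the target is $\tilde{\mathcal A}=\{(x,z):x\in\mathcal A,\ z\in\mathcal M(x)\}$, which is assumed nonempty. We also fix a compact set $\mathcal B\ni0$ of directions in which the fast state can perturb the slow flow.

### 3.1 Boundary Layer Dynamics and Interconnection Conditions

Throughout, $\varphi,\chi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ are continuous and vanish at zero. The function $\chi$ is nondecreasing. The function $h(s):=\varphi(s)/s$ is positive and nondecreasing, and $\varphi(2s)\lesssim\varphi(s)$.

**Definition 2.** A realization is of *type* $(\varphi,\chi)$ if there exist a locally Lipschitz regular function $W\ge0$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$, a continuous positive definite function $\rho$, a function $\delta:C\to\mathbb R_{\ge0}$ and a constant $k>0$ such that, with $\sigma(y):=\varphi(\delta(y))+\rho(|z|_{\mathcal M(x)})$:

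(a) $\alpha_1(|z|_{\mathcal M(x)})\le W(y)\le\alpha_2(|z|_{\mathcal M(x)})$ on $C\cup D\cup G(D\times\mathcal V)$.

(b) $F_x(y)\subset\tilde F(x)+\delta(y)\mathcal B$ and $\langle\partial_zW(y),F_z(y)\rangle\le-\sigma(y)$ on $C$.

(c) $\langle\partial_xW(y),F_x(y)\rangle\le k\big(\sigma(y)+\chi(|x|_{\mathcal A})\big)$ on $C$.

(d) $\int\sup_{G(y,v)}W\,\mu(dv)\le W(y)+k\chi(|x|_{\mathcal A})$ on $D$.

By (a) and (b), the boundary layer is uniformly globally asymptotically stable, and it dissipates at least $\varphi(\delta)$ while causing an error $\delta$ in the slow flow. Items (c) and (d) limit how strongly the slow state excites it.

**Remark 1.** Consider Assumptions 2, 6(a) and 7 of Poveda (2023), with $\mathcal K_\infty$ bounds and positive definite $\varphi_z$. If $\varphi_x^2,\rho_4\lesssim|x|_{\mathcal A}^2$ and the flow error is $\lesssim\varphi_z$, then after rescaling $W$ they give type $(s^2,s^2)$.

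### 3.2 Reduced Stochastic Hybrid Dynamics

For sufficiency, we use the following assumption. Let $\mathcal X=C_x\cup D_x\cup\tilde G(D_x\times\mathcal V)$.

**Assumption 1** (order $q\ge1$). There exist locally Lipschitz functions $N,S$ on $\mathcal X$ and constants $p,\gamma\in(0,1)$, $L>0$ such that:

(a) $N(x)\asymp S(x)\asymp|x|_{\mathcal A}$ on $\mathcal X$.

(b) Along every absolutely continuous curve in $C_x$, at almost every time, $\dot x\in\tilde F(x)+\delta\mathcal B$ implies $\dot N\le L\delta$ and $\dot S\le-\gamma S+L\delta$.

(c) For all $x\in D_x$,
$$\int\sup_{\tilde G(x,v)}N^q\,\mu(dv)\le N(x)^q,\qquad\int\sup_{\tilde G(x,v)}S^p\,\mu(dv)\le(1-\gamma)S(x)^p .$$

In words, the moment of order $q$ does not grow, and some moment of low order decays. For necessity, we consider reduced systems driven by a timer.

**Assumption 2.** The slow state is $x=(\xi,\tau)\in\mathbb R^n\times\mathbb R$, with $\mathcal A=\{0\}\times[0,\overline T]$ and $\mathcal B=\mathbb B\times\{0\}$, and (3) has the form

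$$\begin{aligned}&\tau\in[0,\overline T],&&\dot\xi\in F_0(\xi)+f(\xi),&&\dot\tau=-1,\\&\tau=0,&&\xi^+\in G_0(\xi,v^+)+g(\xi,v^+),&&\tau^+\in\Theta(v^+),\end{aligned}\tag{4}$$

where:

(a) $F_0$ and $G_0(\cdot,v)$ have nonempty compact values, are positively homogeneous of degree one, and are Lipschitz in the Hausdorff distance, uniformly in $v$. The values of $F_0$ are convex, and $G_0$ is measurable in $v$.

(b) $\Theta$ is measurable, with nonempty closed values in $[\underline T,\overline T]$, where $\underline T>0$.

(c) $f$ and $g(\cdot,v)$ are locally Lipschitz, uniformly in $v$, and $g$ is measurable in $v$. For some $\beta>0$, $|f(\xi)|+|g(\xi,v)|\lesssim|\xi|^{1+\beta}$ on $\mathbb B$.

The *principal part* of (4) is obtained by setting $f=g=0$. A *cycle* is a jump followed by a flow until $\tau=0$. For a solution starting with $\tau=0$, let $\xi_j$ be the state after $j$ cycles. It is $\mathcal F_j$-measurable. Let $P(\xi,v)$ be the set of states that the principal part reaches from $\xi$ in one cycle with input $v$. Fix $b\ge2$ such that its state stays in $b|\xi|\mathbb B$ throughout that cycle.

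The principal part is *linear* if $F_0(\xi)=\mathbb A\xi$ and $G_0(\xi,v)=\mathbb J(v)\xi$ for compact sets of matrices, with $\mathbb A$ convex and $\mathbb J$ measurable. It is then *irreducible* if no subspace $U$ other than $\{0\}$ and $\mathbb R^n$ satisfies $P(U,v)\subset U$ for almost all $v$.

**Definition 3.** Let $m_j(p)$ be the supremum of $\mathbb E|\xi_j|^p$ over complete solutions of the principal part starting with $|\xi_0|=1$ and $\tau=0$. The *stability index* is

$$\kappa:=\sup\{p>0:\ m_j(p)\text{ decays geometrically in }j\}.$$

Suppose that $0<\kappa<\infty$. By Hölder's inequality, $\log m_j$ is convex and $m_j(p)^{1/p}$ is nondecreasing in $p$. Also, $m_j(q)\le b^{(q-p)j}m_j(p)$ for $q>p$. It follows that:

- $m_j(p)$ decays geometrically exactly when $p<\kappa$;
- $m_j(\kappa)$ grows subexponentially;
- $m_j(q)$ is unbounded for $q>\kappa$, since otherwise convexity would give geometric decay at orders between $\kappa$ and $q$.

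**Example 1.** Let $\dot\xi=z$ and $\varepsilon\dot z=-z^3$. At integer times let $\xi^+=v\xi$ and $z^+=z$, where $v=2$ with probability $1/3$ and $v=0$ otherwise. The reduced system is exponentially stable in the mean, with $\kappa=\log_23$. If $\xi(0,0)\ge0$ and $z(0,0)>0$, then $\xi_j\ge cj^{-1/2}$ for $j\ge1$, where $c>0$ depends on $\varepsilon$ and $z(0,0)$.

A given block of $\lceil0.6\log_2j\rceil$ inputs consists of twos with probability at least $j^{-0.96}/3$. With probability tending to one, such a block occurs among the first $j$ inputs, and it raises $\xi$ above $cj^{0.1}$. Hence $\sup\xi=\infty$ almost surely, for every $\varepsilon>0$.

## 4. Main Results

For $q>1$, define

$$K_q(r):=\left(\int_0^r\Big(\frac s{\varphi(s)}\Big)^{\frac1{q-1}}ds\right)^{q-1}\in(0,\infty].$$

Set $K_1:=1/h(0^+)$, and $K_q:=\infty$ for $q<1$. The global and local tests are

$$\sup_{r>0}\ K_q(r)\int_r^\infty\chi(s)s^{-q-1}ds<\infty,\tag{T$_q$}$$

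$$\limsup_{r\to0}\ K_q(r)\Big(1+\int_r^1\chi(s)s^{-q-1}ds\Big)<\infty.\tag{L$_q$}$$

A *composite Foster function* has the form $E(y)=V(x)+W(y)/(2k)$, where $V$ is locally Lipschitz on $\mathcal X$ and lies between two $\mathcal K_\infty$ functions of $|x|_{\mathcal A}$. It must satisfy

$$\dot E\le-\tfrac12\big(\chi(|x|_{\mathcal A})+\sigma(y)\big)\ \text{ along flows},\qquad\int\sup_{G(y,v)}E\,\mu(dv)\le E(y)\ \text{ on }D.\tag{5}$$

### 4.1 Uniform Global Stability in Probability

**Theorem 1.** Suppose that Assumption 1 holds with order $q\ge1$, that $\chi(s)>0$ for $s>0$, and that $(\mathrm T_q)$ holds. Consider a realization of type $(\varphi,\chi)$ whose hybrid time domains satisfy $j\le n_0(1+t)$ for some $n_0$. Then there exists $\varepsilon^*>0$ such that, for all $\varepsilon\in(0,\varepsilon^*)$, system (2) has a composite Foster function and renders $\tilde{\mathcal A}$ UGASp. The function $V$ and the number $k\varepsilon^*$ do not depend on the realization.

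**Remark 2.** If $S$ contracts by a fixed factor at every jump, Assumption 1 holds for all $q$ with $N=S$. For large $q$, $(\mathrm T_q)$ then reduces to $\chi\lesssim\varphi$, the usual deterministic matching of rates.

### 4.2 Necessity and Uniform Global Recurrence

The next theorem is our main result.

**Theorem 2.** Suppose that Assumption 2 holds with $f=g=0$, that $0<\kappa<\infty$, and that $\chi(s)>0$ for $s>0$. Consider the following statements about realizations of type $(\varphi,\chi)$.

(a) The test $(\mathrm T_\kappa)$ holds.

(b) Every realization has a composite Foster function for all small $\varepsilon$.

(c) Every realization renders $\tilde{\mathcal A}$ UGASp for all small $\varepsilon$.

(d) Every realization has a bounded open UGR set for at least one $\varepsilon>0$.

Then (b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(a). If (4) is linear and irreducible, or if $\chi=\varphi$, the four statements are equivalent.

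Moreover, if (a) fails, one realization with $n_2=2$ has the following property. For every $\varepsilon>0$ and every bounded set, some solution avoids the set and tends to infinity with probability at least $1/2$.

### 4.3 Local Stability in Probability

**Theorem 3.** Suppose that Assumption 2 holds with a linear principal part and $0<\kappa<\infty$. The rate $\chi$ may vanish.

(a) If $(\mathrm L_\kappa)$ fails, one realization of type $(\varphi,\chi)$ with $n_2=2$ violates (C1) for every $\varepsilon>0$.

(b) Suppose that $(\mathrm L_\kappa)$ holds and the principal part is irreducible, or that $(\mathrm L_q)$ holds for some $q\in[1,\kappa)$. Then every realization of type $(\varphi,\chi)$ renders $\tilde{\mathcal A}$ ASp for all small $\varepsilon$.

Evaluating the tests gives the following consequences.

**Corollary 1.** Suppose that Assumption 2 holds and $0<\kappa<\infty$.

(a) Let $f=g=0$. All realizations of type $(s^2,s^2)$ render $\tilde{\mathcal A}$ UGASp for small $\varepsilon$ if and only if $\kappa>2$, that is, if and only if (4) is mean-square exponentially stable.

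(b) Let the principal part be linear, $p_1>1$ and $p_2>0$. All realizations of type $(s^{p_1},s^{p_2})$ render $\tilde{\mathcal A}$ ASp for small $\varepsilon$ if and only if $p_1<\kappa$ and $p_1\le p_2$.

(c) Let the principal part be linear and irreducible, with $\kappa>1$. All realizations of type $(\varphi,0)$ render $\tilde{\mathcal A}$ ASp for small $\varepsilon$ if and only if
$$\int_0^1\big(s/\varphi(s)\big)^{1/(\kappa-1)}ds<\infty.$$
For $\varphi(s)=s^\kappa\log^m(1/s)$ near zero, this means $m>\kappa-1$.

If the principal part is linear and $0<\kappa<1$, Theorem 3(a) shows that no rate $\varphi$ of Section 3.1 suffices, even when $\chi=0$.

## 5. Proofs

### 5.1 Construction of the Slow Foster Function

**Lemma 1.** Under Assumption 1 and $(\mathrm T_q)$, with $\chi$ positive, there exist a function $V$ as required in Section 4 and $c>0$ such that

$$\dot V\le-\chi(|x|_{\mathcal A})+c\varphi(\delta),\qquad\int\sup_{\tilde G(x,v)}V\,\mu(dv)\le V(x)-\chi(|x|_{\mathcal A}).\tag{6}$$

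The first inequality holds in the sense of Assumption 1(b), and the second holds on $D_x$.

*Proof.* The test implies that $K:=K_q$ is finite. Put $H(r)=r^{q-1}/K(r)$. For $q=1$, $H=h(0^+)$. For $q>1$, the function $I=K^{1/(q-1)}$ is concave, with $I(0)=0$ and $I'=h^{-1/(q-1)}$. In both cases $H$ is nondecreasing, $H\le h$, and $H(2r)\lesssim H(r)$.

*Step 1: an auxiliary rate.* Let $d(r)=\sup\{s>0:h(s)<H(r)\}$, with $\sup\emptyset=0$. Then $d$ is nondecreasing and $d(r)\le r$. Define the nondecreasing function $\psi=\chi+Hd$. Considering the cases $s\le d(r)$ and $s>d(r)$ gives

$$H(r)s\le\psi(r)+\varphi(s)\qquad(s\ge0).\tag{7}$$

We claim that

$$\int_r^\infty\psi(a)a^{-q-1}da\lesssim\frac1{K(r)},\qquad\psi(r)\lesssim rH(r).\tag{8}$$

The second bound follows from the first because $\psi$ is nondecreasing. In the first, the contribution of $\chi$ is controlled by $(\mathrm T_q)$. If $q=1$, then $d=0$. If $q>1$, it remains to bound $\int_r^\infty I(a)^{1-q}d(a)a^{-2}da$.

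Consider the set $J_\omega=\{a:\omega\le I(a)<2\omega\}$. If $a\in J_\omega$ and $0<s<d(a)$, then $I(s)<2\omega$ and $I'(s)>I(a)/a\ge\omega/a$. By Tonelli's theorem,

$$\int_{J_\omega}\frac{d(a)}{a^2}\,da\le\int_{\{I(s)<2\omega\}}\int_{\omega/I'(s)}^\infty\frac{da}{a^2}\,ds=\int_{\{I(s)<2\omega\}}\frac{I'(s)}\omega\,ds\le2 .$$

Summing over $\omega=2^iI(r)$, $i\ge0$, bounds the remaining integral by $2\sum_i(2^iI(r))^{1-q}\lesssim1/K(r)$. This proves (8).

*Step 2: definition of $V$.* Let $\Psi(u,w)=uw/(u+w)$, with $\Psi(0,0)=0$. This function is concave and nondecreasing on $\mathbb R_{\ge0}^2$. It satisfies $\Psi\asymp\min(u,w)$ and $u\Psi_u+w\Psi_w=\Psi$. Define

$$V(x)=\Phi(N(x),S(x)),\qquad\Phi(N,S)=\int_0^\infty\Psi\big(N^q,a^{q-p}S^p\big)\,\psi(a)a^{-q-1}da .$$

Let $N\asymp S\asymp r>0$. By (8), the monotonicity of $H$, and $p<1$,

$$\Phi\lesssim r^p\int_0^r\psi(a)a^{-p-1}da+r^q\int_r^\infty\psi(a)a^{-q-1}da\lesssim rH(r).$$

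Integrating over $[1,2]$ gives $\Phi\gtrsim\min(r^p,r^q)$. The identity $u\Psi_u+w\Psi_w=\Psi$ justifies differentiation under the integral and yields

$$0\le\Phi_N,\Phi_S\lesssim\Phi/r\lesssim H(r).\tag{9}$$

Thus $V$ is locally Lipschitz on $\mathcal X$ and has the required $\mathcal K_\infty$ bounds. For $a\in[r,2r]$, both arguments of $\Psi$ are comparable to $r^q$, so $w\Psi_w\gtrsim r^q$. Integrating over this interval gives $S\Phi_S\gtrsim\psi(r)$.

*Step 3: decrease.* Let $r=|x|_{\mathcal A}>0$. Jensen's inequality, Assumption 1(c), and the concavity bound $\Psi(u,(1-\gamma)w)\le\Psi-\gamma w\Psi_w$ give

$$\int\sup_{\tilde G(x,v)}V\,\mu(dv)\le V-\frac\gamma pS\Phi_S.$$

Along flows, $\dot V\le-\gamma S\Phi_S+L\delta(\Phi_N+\Phi_S)$. Hence there are $c_1,c_2>0$ such that

$$\dot V\le-c_1\psi(r)+c_2H(r)\delta,\qquad\int\sup_{\tilde G(x,v)}V\,\mu(dv)\le V-c_1\psi(r).\tag{10}$$

Apply (7) with $s=2c_2\delta/c_1$, use the doubling property of $\varphi$, and multiply $V$ by $2/c_1$. This gives (6) off $\mathcal A$.

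On $\mathcal A$, the function $V$ attains its minimum, so its derivative along a curve is zero wherever it exists. Jumps from $\mathcal A$ remain in $\mathcal A$ by Assumption 1(c). ∎

### 5.2 Proof of Theorem 1

By regularity of $W$ and Definition 2, $\dot W\le k(\sigma+\chi)-\sigma/\varepsilon$. With $V$ from Lemma 1 and $\varphi(\delta)\le\sigma$,

$$\dot E\le-\frac\chi2-\Big(\frac1{2k\varepsilon}-c-\frac12\Big)\sigma .$$

The slow component of $G(y,v)$ lies in $\tilde G(x,v)$, so $\int\sup_GE\,d\mu\le E-\chi/2$. Thus (5) holds for $\varepsilon<\varepsilon^*:=1/(2k(c+1))$.

We now show that any composite Foster function gives UGASp under the dwell-time bound. By the properties of $\mathcal M$, the sublevel sets of $E$ are bounded and shrink to $\tilde{\mathcal A}$. Also, $E$ is continuous on $C\cup D$ and vanishes on $\tilde{\mathcal A}\cap(C\cup D)$.

Let $E_j$ and $E_j'$ be the initial and final (limiting) values of $E$ on the $j$-th flow interval, both zero if there is no such interval. They are $\mathcal F_j$-measurable. By (5), $E_0,E_0',E_1,E_1',\dots$ is a nonnegative supermartingale. Therefore, for $0<a<a'<R$,

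$$\mathbb P(\sup E\ge R)\le\frac{E_0}R,\qquad\mathbb E\sum_j(E_j-E_j')\le E_0,\qquad\mathbb P(E\ge a'\text{ after }E<a)\le\frac a{a'}.\tag{11}$$

The first bound gives (C1) and (C2). On $\{a\le E\le R\}$, flows decrease $E$ at a rate of at least some $c_{a,R}>0$. Outside an event of probability at most $2E_0/R+a/a'$, we therefore have $E<a'$ whenever $t>R/c_{a,R}$. Since $j\le n_0(1+t)$, this gives (C3). ∎

### 5.3 Moment Functions for the Principal Part

From now on, Assumption 2 holds and $0<\kappa<\infty$. Let $\mathcal R_\tau(\xi)$ be the reachable set of $\dot\xi\in F_0(\xi)$ at time $\tau\le\overline T$. By Filippov's theorem, it is Lipschitz in $\xi$ and locally Lipschitz in $\tau$. It is compact, and its points have norm comparable to $|\xi|$. For continuous $u$, put

$$\mathcal Tu(\xi)=\int\max_{P(\xi,v)}u\ \mu(dv).$$

This operator is monotone and sublinear, and it preserves continuity and homogeneity. Every complete solution of the principal part satisfies $\mathbb E[u(\xi_{j+1})\mid\mathcal F_j]\le\mathcal Tu(\xi_j)$. By the measurable maximum theorem and backward induction, $\mathcal T^ju(\xi_0)$ equals $\mathbb Eu(\xi_j)$ for some complete solution. In the linear case, this solution can be generated by causally selected matrices. See Aubin and Frankowska (1990, Chs. 8 and 10) for these two theorems.

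A *gauge* is a Lipschitz function $\nu$ on $\mathbb R^n$ that is positively homogeneous of degree one and satisfies $\nu\asymp|\cdot|$.

**Lemma 2.**

(a) For each $p\in(0,\kappa)$, there exist a gauge $\nu_p$ and $\vartheta\in(0,1)$ with $\mathcal T\nu_p^p\le\vartheta\nu_p^p$.

(b) The principal part satisfies Assumption 1 for every $q\in[1,\kappa)$. If it is linear and irreducible and $\kappa\ge1$, it also satisfies Assumption 1 for $q=\kappa$. In both cases, $N$ and $S$ are globally Lipschitz in $\xi$.

*Proof.* (a) The series $u=\sum_{j\ge0}\mathcal T^j|\cdot|^p$ converges uniformly on bounded sets. Its sum satisfies $u\asymp|\cdot|^p$ and $\mathcal Tu\le u-|\cdot|^p$. Approximate $u^{1/p}$ uniformly on the unit sphere by a Lipschitz function, and extend it homogeneously. A close enough approximation retains the strict contraction.

(b) We first need a gauge with $\mathcal T\nu_q^q\le\nu_q^q$. For $q<\kappa$, use (a). For $q=\kappa$, we adapt the extremal norms of Protasov (2008).

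For $c\in(0,1)$, the series $u_c=\sum_jc^j\mathcal T^j|\cdot|^\kappa$ converges and satisfies $c\mathcal Tu_c\le u_c$. By Minkowski's inequality, $u_c^{1/\kappa}$ is a norm. Normalize its maximum on the unit sphere to one, and let $c\uparrow1$. A subsequence converges locally uniformly to a nonzero seminorm $\nu_\kappa$ with $\mathcal T\nu_\kappa^\kappa\le\nu_\kappa^\kappa$. Applying this inequality to a basis of its kernel $U$ shows that $P(U,v)\subset U$ almost surely. Irreducibility gives $U=\{0\}$.

Now take $p<\min(1,\kappa)$ and $\gamma>0$ with $e^{\gamma p\overline T}\vartheta\le1-\gamma$. Set

$$N(\xi,\tau)=\max_{\mathcal R_\tau(\xi)}\nu_q,\qquad S(\xi,\tau)=e^{\gamma\tau}\max_{\mathcal R_\tau(\xi)}\nu_p.$$

Items (a) and (c) of Assumption 1 follow directly. Both $N$ and $e^{-\gamma\tau}S$ are nonincreasing along unperturbed flows. By Filippov's theorem, every vector of $F_0(\xi)$ is the initial velocity of such a flow. The Lipschitz dependence on $\xi$ then gives item (b). ∎

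### 5.4 Excursions with Large Gain

When a test fails, we construct a disturbance whose expected cost, measured by $\varphi$, is arbitrarily small compared with its expected return, measured by $\chi$. The disturbance is applied in portions, each released only after the noise has been favorable for long enough. The next lemma chooses the portions.

**Lemma 3.** Let $r>0$, $a_i=rb^{-i}$ and $t>(2b^3)^{\kappa-1}/K_\kappa(r)$. There exist finitely many weights $\theta_1,\dots,\theta_l\ge0$ with

$$\sum_i\theta_i=1,\qquad\sum_i\varphi(\theta_ia_i)a_i^{-\kappa}\le t .$$

*Proof.* For $\kappa\le1$, put all the weight on one sufficiently large $i$.

For $\kappa>1$, let $\ell(s)=(h(s)/t)^{1/(\kappa-1)}$. Let $s_i$ be the length of the interval $\{s\in(0,a_i]:\ell(s)\le a_i\}$. If $\theta_i\le s_i/a_i$, then $\varphi(\theta_ia_i)a_i^{-\kappa}\le t\theta_i$. It therefore suffices to show that some finite partial sum of $\sum_{i\ge1}s_i/a_i$ is at least one.

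This is clear if $\ell(a_i)\le a_i$ for some $i$. Otherwise, monotonicity gives $\ell(s)>s/b$ on $(0,a_1]$. If $b\ell(s)\le a_1$, then some $a_i$ lies in $[b\ell(s),b^2\ell(s))$, and $s$ belongs to the interval defining $s_i$. If $b\ell(s)>a_1$, the integrand below is negative. Thus

$$\sum_{i\ge1}\frac{s_i}{a_i}\ge\int_0^{a_1}\Big(\frac1{b^2\ell(s)}-\frac1{ba_1}\Big)ds\ge\frac{(tK_\kappa(r))^{1/(\kappa-1)}}{b^3}-\frac1b>1 .$$

The second inequality uses $a_1=r/b$ and the fact that $1/\ell$ is nonincreasing. ∎

Consider (4) with the flow replaced by $\dot\xi\in F_0(\xi)+f(\xi)+u\mathbb B$. For $R\in(0,\infty]$, an *$R$-trial* is a causal motion from $(\xi,\tau)=(0,0)$ with the following properties:

- The input $u\ge0$ is constant on each cycle. Both $u$ and the *cost* $Q=\int\varphi(u)\,dt$ are bounded by deterministic constants.
- The number of cycles is a stopping time with finite mean.
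- The motion ends at the first $j$ with $|\xi_j|\ge R$, which we call an *exit*, or otherwise ends at $(0,0)$.

Its *peak* is $Z=\max_j|\xi_j|$. Let $\chi_R(s)=\chi(s)$ for $s<R$, and $\chi_R(s)=1+\chi(R)$ for $s\ge R$.

**Lemma 4.** In each of the following cases, for every $\Lambda>0$ there is an $R$-trial with $\mathbb E\chi_R(Z)>\Lambda\,\mathbb EQ$.

(i) $f=g=0$, $\chi$ is positive, $(\mathrm T_\kappa)$ fails, and $R=\infty$.

(ii) The principal part is linear, $(\mathrm L_\kappa)$ fails, and $R\in(0,1)$ is small enough, independently of $\Lambda$. In this case, $u$ can also be kept below any prescribed positive bound.

*Proof.* Fix $p<\kappa$. In case (ii), choose it so that $p':=p(1+\beta)>\kappa$. All implicit constants below depend only on (4), $\varphi$ and $p$.

*Step 1: the motion.* Take $r<R$, levels $a_i=rb^{-i}$, and weights $\theta_1,\dots,\theta_l$ with sum one. Take a complete solution $\zeta$ of the principal part with $|\zeta_0|=1$, a horizon $j_*$, and a scale $\lambda\in(0,a_l)$. Put $Y=\max_{j\le j_*}|\zeta_j|$.

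Define an amplitude $\eta$ that starts at zero. If $j\le j_*$ is the first index with $\lambda|\zeta_j|\ge a_i$, then $\eta$ increases linearly by $\theta_i$ during the next flow. At all other times it is constant. At that first index, $\lambda|\zeta_j|<ba_i$. Hence different $i$ use different cycles, and

$$|\dot\eta\lambda\zeta|\le u:=b^2\theta_ia_i/\underline T.$$

We take $u=0$ on the other cycles. Note that $\eta=1$ at any index $j\le j_*$ with $\lambda|\zeta_j|\ge r$.

In case (i), let $\xi=\eta\lambda\zeta$, which is admissible by homogeneity. In case (ii), let $\xi$ start at zero and use the same matrices and timer as $\zeta$, together with the remainders $f,g$ and the additive input $\dot\eta\lambda\zeta$. Run the motion for $j_*+1$ cycles, or until exit. For a fixed constant $c_3$,

$$Q\le c_3\sum_i\varphi(\theta_ia_i)\,\mathbb I\{\lambda Y\ge a_i\}.\tag{12}$$

*Step 2: averaging over scales.* For $q>\kappa$, write $\mathbb M[X]=\int_0^{a_l}\mathbb E[X]\,q\lambda^{-q-1}d\lambda$. Direct integration gives, for all $s>0$,

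$$s^{-q}\,\mathbb EY^q-a_l^{-q}\le\mathbb M[\mathbb I\{\lambda Y\ge s\}]\le s^{-q}\,\mathbb EY^q .\tag{13}$$

We claim that, for a fixed $c_4>0$ and all $q$ close enough to $\kappa$,

$$\mathbb M[\mathbb I\{Z\ge s\}]\ge c_4s^{-q}\,\mathbb EY^q-a_l^{-q}\qquad(r\le s\le R,\ s<\infty).\tag{14}$$

In case (i), $\lambda Y\ge s\ge r$ implies $Z\ge s$, so we may take $c_4=1$.

*Step 3: proof of (14) in case (ii).* Let $q\le(\kappa+p')/2$ and $e=\xi-\eta\lambda\zeta$. Let $j_s$ be the first index at which $\lambda|\zeta_j|\ge2s$, $|\xi_j|\ge s$, or $j=j_*$. For $j<j_s$ we have $|e_j|<3R$. For small $R$, Gronwall's inequality gives

$$e_{j+1}\in P(e_j,v_{j+1})+\Delta_j,\qquad|\Delta_j|\lesssim(|e_j|+\lambda|\zeta_j|)^{1+\beta}.$$

The gauge of Lemma 2(a) satisfies $\nu_p(e+\Delta)^p\le\vartheta^{-1/2}\nu_p(e)^p+c|\Delta|^p$. If $R$ is small, the term $|e_j|^{p'}$ can be absorbed. On $\{j<j_s\}$ we obtain

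$$\mathbb E[\nu_p(e_{j+1})^p\mid\mathcal F_j]\le\vartheta^{1/4}\nu_p(e_j)^p+c'|\lambda\zeta_j|^{p'}.\tag{15}$$

Since $e_0=0$, it follows that $\mathbb E|e_{j_s}|^p\lesssim\mathbb E\sum_{j<j_s}|\lambda\zeta_j|^{p'}$.

Split this sum according to the bands $\lambda|\zeta_j|\in[2^{-i}s,2^{1-i}s)$, $i\ge0$. Given a first visit to a band, the conditional expected number of later visits is $\lesssim\sum_j\vartheta^j$, by Lemma 2(a) and Markov's inequality. Therefore

$$\mathbb E|e_{j_s}|^p\lesssim\sum_{i\ge0}(2^{-i}s)^{p'}\,\mathbb P(\lambda Y\ge2^{-i}s).$$

By (13), Markov's inequality, and $p'-q\ge(p'-\kappa)/2$,

$$\mathbb M[\mathbb I\{|e_{j_s}|\ge s\}]\lesssim s^{p'-p-q}\,\mathbb EY^q\le R^{p\beta}s^{-q}\,\mathbb EY^q.$$

If $\lambda Y\ge2s$ and $Z<s$, then at $j_s$ we have $\eta=1$ and $|e_{j_s}|\ge s$. Subtracting the last bound from the lower bound in (13) at level $2s$ proves (14) with $c_4=2^{-p'-1}$. The required smallness of $R$ depends only on the fixed data.

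*Step 4: choice of parameters.* Let $\pi$ be the measure on $[r,\infty)$ with $\pi([r,s])=\chi_R(s)$. In case (ii), it is supported on $[r,R]$. By Tonelli's theorem,

$$\int s^{-\kappa}\,\pi(ds)=\kappa\int_r^\infty\chi_R(s)s^{-\kappa-1}ds.$$

Because the test fails, the product of this integral with $K_\kappa(r)$ is unbounded or infinite. In case (ii), this is so as $r\to0$. We can thus choose $r$, a number $t$ admissible in Lemma 3, and a finite $R'\le R$ such that

$$c_4\int_{[r,R']}s^{-\kappa}\,\pi(ds)>\Lambda c_3t.$$

Take the weights from Lemma 3. Then take $q>\kappa$ so close to $\kappa$ that

$$\Gamma:=c_4\int_{[r,R']}s^{-q}\,\pi(ds)-\Lambda c_3\sum_i\varphi(\theta_ia_i)a_i^{-q}>0.$$

By (12)–(14),

$$\mathbb M[\chi_R(Z)-\Lambda Q]\ge\Gamma\,\mathbb EY^q-a_l^{-q}\chi_R(R').$$

Since $m_j(q)$ is unbounded, we can choose $\zeta$ and $j_*$ to make the right side positive. Hence $\mathbb E[\chi_R(Z)-\Lambda Q]>0$ for some $\lambda$.

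*Step 5: ending the trial.* If no exit has occurred, continue with $u=0$ until exit or until $|\xi_j|\le\omega$, where $\omega>0$ is small. In this phase, $\nu_p(\xi_j)^p$ contracts geometrically in conditional mean. This follows from Lemma 2(a) in case (i), and from the computation leading to (15) in case (ii). The waiting time therefore has finite mean.

If $|\xi_j|\le\omega$, use one more cycle to move $\xi$ to zero along a segment. This needs $u\lesssim\omega$ and adds a cost $\lesssim\varphi(\omega)$. For small $\omega$, the strict inequality persists. Finally, $u\lesssim r+\omega$ throughout, which can be made arbitrarily small in case (ii). ∎

### 5.5 Proof of Theorem 2

Section 5.2 gives (b)$\Rightarrow$(c), since the timer enforces a dwell time. The implication (c)$\Rightarrow$(d) is immediate.

*Sufficiency of the test.* Assume (a), which forces $\kappa\ge1$. In the linear irreducible case, (b) follows from Lemma 2 and Theorem 1.

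Suppose instead that $\chi=\varphi$, and put $X(r)=\int_r^\infty\varphi(s)s^{-\kappa-1}ds$. Since $K_\kappa(r)\ge r^\kappa/\varphi(r)$, the test gives, for some $B>0$,

$$\varphi(r)r^{-\kappa}/\kappa\le X(r)\le B\varphi(r)r^{-\kappa}=-BrX'(r).$$

Thus $r^{1/B}X(r)$ is nonincreasing, and $\varphi(s)/\varphi(r)\lesssim(s/r)^{p_0}$ for $s\ge r$, where $p_0=\kappa-1/B$. Monotonicity of $h$ forces $p_0\ge1$. For $q\in(p_0,\kappa)$, this growth bound gives

$$K_q(r)\lesssim r^q/\varphi(r),\qquad\int_r^\infty\varphi(s)s^{-q-1}ds\lesssim\varphi(r)r^{-q}.$$

So $(\mathrm T_q)$ holds, and Lemma 2 and Theorem 1 again give (b).

*Necessity of the test.* Let $z=(w,u)$, $C_z=D_z=\{0\le u\le w\}$, $\mathcal M\equiv\{0\}$ and $\sigma=\varphi(u)+\rho(|z|)$. Keep the timer and the slow jumps of (4), and set

$$\begin{aligned}&\dot\xi\in F_0(\xi)+f(\xi)+u\mathbb B,\qquad\varepsilon\dot w=-\sigma,\qquad\varepsilon\dot u\in[-\sigma,0],\\&w^+\in[w,\,w+\chi(|\xi|)],\qquad u^+\in[0,w].\end{aligned}\tag{16}$$

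For every continuous positive definite $\rho$, this system satisfies the Basic Conditions. It is a realization of type $(\varphi,\chi)$, with $W=|w|$, $\delta=u$ and $k=1$.

System (16) can execute a trial by setting $u$ at jumps and choosing $\dot u=0$, as long as $w\ge u$. A trial is a causal Borel function of the inputs. Restarting it at its final stopping time therefore produces i.i.d. copies and preserves causality. The solutions below may be continued arbitrarily once their stated rules no longer apply.

Assume that (a) fails, and take $\rho(s)=s/(1+s^2)$. Given $\varepsilon>0$, Lemma 4(i) provides a trial with $\mathbb E\chi(Z)>\mathbb EQ/\varepsilon$. Its duration $T$ has finite mean, so for some $\omega>0$,

$$\mathbb E[\chi(Z)-Q/\varepsilon-\omega T]>0.$$

Choose $w_*\ge\sup u$ so large that $\rho\le\varepsilon\omega$ on $[w_*,\infty)$ and that $\{w\ge w_*\}$ misses the given bounded set.

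Start from $x=(0,0)$ and $z=(w_0,0)$. Repeat the trial while $w\ge w_*$, always choosing the largest $w^+$. A nonzero peak is followed by a jump within the same trial. Hence, throughout the $l$-th trial,

$$w\ge w_0+\sum_{i<l}\chi(Z_i)-\sum_{i\le l}\big(Q_i/\varepsilon+\omega T_i\big).$$

By the strong law of large numbers, the right side tends to $+\infty$ almost surely. For large $w_0$, it stays above $w_*$ for all $l$ with probability at least $1/2$. This proves the last assertion of the theorem, and with it (d)$\Rightarrow$(a). ∎

### 5.6 Proof of Theorem 3

*Item (a).* We use (16) with a different $\rho$. Take $R$ from Lemma 4(ii). For each $l\ge1$, choose a trial with $u\le2^{-l-1}$ and $\Lambda=(2+\chi(R))8^l$. *Stage $l$* repeats this trial until $\sum_i\chi_R(Z_i)\ge2^{1-l}$. An exit always ends the stage.

The number of repetitions has finite mean, and the final sum is at most $2+\chi(R)$. By Wald's identity, the total cost $Q^{(l)}$ satisfies $\mathbb EQ^{(l)}\le8^{-l}$, and the total duration $T^{(l)}$ has finite mean. Choose a continuous increasing $\rho$ with $\rho(0)=0$ and

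$$\rho(2^{3-l})\,\mathbb ET^{(l)}\le8^{-l}\qquad(l\ge1).$$

This fixes the realization independently of $\varepsilon$.

Call stage $l$ *good* if $Q^{(l)}+\rho(2^{3-l})T^{(l)}\le\varepsilon2^{-l-1}$. By Markov's inequality, it fails to be good with probability at most $4^{1-l}/\varepsilon$. Choose $l_0$ with $\sum_{l\ge l_0}4^{1-l}/\varepsilon\le1/2$.

For any $i\ge l_0$, start from $x=(0,0)$ and $z=(2^{-i},0)$, and run stages $i,i-1,\dots,l_0$. In stage $l$, increase $w$ at jumps as much as (16) allows, up to a total of $2^{1-l}$. Then $w\le2^{2-l}$ and $|z|\le2^{3-l}$ during stage $l$. In a good stage, flows therefore reduce $w$ by at most $2^{-l-1}$.

Consequently, a good stage that begins with $w\ge2^{-l}$ maintains $w\ge u$. It ends with an exit or with $w\ge2^{1-l}$. By induction, with probability at least $1/2$ the solution reaches $|\xi|\ge R$ or $w\ge2^{1-l_0}$. Since $i$ is arbitrary, (C1) fails.

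*Item (b).* Let $q$ be the order in the hypothesis, with $q=\kappa$ in the irreducible case. Then $q\ge1$ and $K_q$ is finite. With $H$ as in Lemma 1, define

$$\hat\chi(s)=\chi(s)+s^{1+\beta/2}H(s)\quad(s\le1),\qquad\hat\chi(s)=\hat\chi(1)\quad(s>1).$$

The pair $(\varphi,\hat\chi)$ satisfies $(\mathrm T_q)$. For $r\ge1$, this follows from $K_q(r)\le K_q(1)r^{q-1}$. For $r\le1$, it follows from $(\mathrm L_q)$ and

$$\int_r^1\frac{s^{\beta/2-1}}{K_q(s)}\,ds\le\frac2{\beta K_q(r)}.$$

Apply Lemmas 1 and 2 to the principal part, with $\hat\chi$ in place of $\chi$. By (9), the remainders $f$ and $g$ change the right sides of (10) by at most a constant times $H(r)r^{1+\beta}$ for small $r$. This is $o(\psi(r))$ as $r\to0$. Hence, after rescaling $V$, the inequalities (6) hold for (4) with $\hat\chi$ whenever $|\xi|$ is small.

Since $\chi\le\hat\chi$ there, the computation of Section 5.2 gives (5), with $\hat\chi$, on some sublevel set $\{E<R_0\}$ for all small $\varepsilon$. Apply (11) to solutions stopped when $E$ first reaches or exceeds $R_0$. The first bound gives (C1), and shows that stopping has probability at most $E_0/R_0$. On complete paths that are never stopped, the second bound gives $\liminf E=0$ almost surely, and the third gives $E\to0$. Thus $\tilde{\mathcal A}$ is ASp. ∎

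## 6. Conclusions

For timer-driven reduced systems that are linear and irreducible, one number, the stability index, determines exactly which pairs of rates preserve stability in probability and recurrence, provided the index is finite and positive. Whenever a pair does so, a composite Foster function certifies it. The same index decides local stability for nonlinear systems with such a linearization.

The results have three limits. Necessity concerns the whole class of fast subsystems, and the destabilizing one is set-valued, so a particular system may be stable although the test fails. For reducible or nonlinear homogeneous systems with $\chi\ne\varphi$, we have shown that $(\mathrm T_\kappa)$ is necessary and that $(\mathrm T_q)$ for some $q\in[1,\kappa)$ is sufficient, but the gap between them is not settled. Necessity for state-triggered jumps also remains open.
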